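# A (3/2 + ε)-Approximation for Covering Partially Ordered Items on Digraphs of Bounded Treewidth or Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *covering partially ordered items* (CPO), the vertices of a directed graph have sizes and must be covered by as few predecessor-closed sets of size at most $k$ as possible. Doron-Arad, Kortsarz, Naor, Schieber and Shachnai gave a $2$-approximation for out-trees. They also showed that no ratio below $3/2$ is achievable there unless P = NP.

We improve the ratio and enlarge the class of graphs. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(3/2+\varepsilon)$-approximation for CPO on digraphs of bounded treewidth and, more generally, of bounded directed clique-width. Sizes are encoded in binary and there is no additive term. The ratio is optimal up to $\varepsilon$ unless P = NP. On the same graphs, we find a cover with at most $\lfloor 3\,\mathrm{OPT}/2\rfloor$ sets when the optimum is bounded by a constant, and a $(1+\varepsilon)$-approximation in time polynomial in $k$ and the number of vertices.

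## 1 Introduction

When items depend on one another, a bin that holds an item must also hold its prerequisites, and a prerequisite shared by several items in the bin is stored only once. Doron-Arad et al. [9] modeled this as *covering partially ordered items* (CPO), with applications to hierarchical databases and production planning. The input is a directed graph $G=(V,E)$ on $n$ vertices, a capacity $k\in\mathbb N$, and sizes $s:V\to\{0,\dots,k\}$. A vertex set is *closed* if no edge enters it from outside. A *configuration* is a closed set of total size at most $k$. The task is to cover $V$ by a minimum number OPT of configurations.

The main theorem of [9] is a $2$-approximation when $G$ is an out-tree, a case denoted CT. The same paper rules out every ratio below $3/2$ for CT, even asymptotically, unless P = NP. It asks for this gap to be closed, and it names graphs of bounded treewidth as a possible next case.

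CT has also been studied under other names. Moving the size of each vertex to its incoming edge turns it into distance-constrained vehicle routing on trees, which is equivalent to virtual machine packing on trees. For these problems, Sindelar, Sitaraman and Shenoy [16] obtained ratio $3$, and Nagarajan and Ravi [15] obtained ratio $2$. Dufay, Mathieu and Zhou [10] reached about $1.691+\varepsilon$ in pseudo-polynomial time and asked for a better ratio. Becker and Paul [5] gave an approximation scheme that may exceed the capacity. Out-trees of depth two correspond to bin packing with setup weights, for which Baldacci et al. [2] give a $2$-approximation that also allows setup costs.

In all of this work, the prerequisites of an item form a single chain. We are not aware of an earlier constant-factor approximation for CPO on graphs of bounded treewidth, where an item may have many unrelated prerequisites.

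### 1.1 Our results

Treewidth refers to the underlying undirected graph. Clique-width refers to the directed graph itself.

**Theorem 1.1.** *For every fixed $\varepsilon>0$ and $t$, there is a deterministic polynomial-time $(3/2+\varepsilon)$-approximation for CPO on digraphs of treewidth at most $t$ or clique-width at most $t$.*

The theorem applies, for example, to out-trees, to arbitrary orientations of trees and outerplanar graphs, and to series-parallel partial orders. By the lower bound of [9], if P ≠ NP then $3/2$ is the infimum of the achievable ratios for each treewidth bound $t\ge1$. Some restriction on the graph is needed, since CPO on general acyclic digraphs has no constant-factor approximation unless P = NP (Appendix B).

When the optimum is bounded, the $\varepsilon$ disappears and the guarantee is exactly tight.

**Theorem 1.2.** *Fix $t$ and $m$. On instances of treewidth or clique-width at most $t$ with $\mathrm{OPT}\le m$, a cover by at most $\lfloor 3\,\mathrm{OPT}/2\rfloor$ configurations can be found in polynomial time. For every fixed $m\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\le m$ from $\mathrm{OPT}\ge\lfloor 3m/2\rfloor$, even on out-trees.*

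On graphs of bounded width, the barrier at $3/2$ is caused by large numbers.

**Theorem 1.3.** *For every fixed $\varepsilon>0$ and $t$, CPO on digraphs of treewidth or clique-width at most $t$ has a $(1+\varepsilon)$-approximation running in time polynomial in $n$ and $k$.*

In all three theorems, the degree of the polynomial depends on the fixed parameters.

**Techniques.** Given a cut, we separate a closed set into an *interface*, which both sides need, and two private parts. Bounded width leaves only constantly many possible interfaces. This lets us extend two tools from trees: the decomposition into components [5, 10, 14] and the reduced lengths of [10].

Solving the components independently cannot beat $1.691$ [10]. We show instead that some near-optimal cover uses each configuration in only a few components, which lie in different parts of a much coarser decomposition. One linear program then selects a local solution for every component and combines pieces of different components. We round it using linear grouping [11] and basic solutions, as in [13]. These steps lose a factor of only $1+O(\varepsilon)$.

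The factor $3/2$ comes from the local solutions. We compute polynomially many candidates such that, for any unknown solution, there are two candidates with the following property. Each set is too large in at most one of the two, and in that case it splits into two sets that are small enough. Bazgan et al. [4] used majority tournaments [1] to prove a related existence result, for approximate Pareto sets that are exact in half of the objectives. We need an algorithm, and we build one from the box-covering theorem of Bárány and Lehel [3].

**Organization.** Section 2 presents the algorithm and proves Theorem 1.1, using a lemma on local solutions that is proved in Section 3. Section 4 lists open problems. Appendix A proves Theorem 1.3. Appendix B contains the hardness results and completes the proof of Theorem 1.2. Appendix C proves two elementary lemmas.

## 2 Approximation Algorithm for CPO

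We begin with notation. For $S\subseteq V$, let $\mathrm{Anc}(S)$ be the smallest closed set containing $S$. Call $S$ *feasible* if $s(\mathrm{Anc}(S))\le k$. Subsets of feasible sets are feasible, and covering by feasible sets is equivalent to covering by configurations. We assume that every single vertex is feasible, as otherwise no cover exists. Let $\mathrm{OPT}(U)$ be the least number of configurations that cover $U$.

Let $N(v)$ be the set of in-neighbors of $v$, and let $N(S)=\bigcup_{v\in S}N(v)$. For $U\subseteq V$, the *crossing set* $\chi_U(v)$ is $N(v)\setminus U$ if $v\in U$, and $N(v)\cap U$ otherwise.

A *layout* is a rooted binary tree whose leaves are the vertices of $G$. We identify each node with the set of leaves below it, called a *cluster*. The layout has *width at most $w$* if every cluster $L$ has at most $w$ distinct crossing sets $\chi_L(v)$, $v\in V$. A *region* is a cluster, or a set $L\setminus L'$ for clusters $L'\subset L$.

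For a closed set $C$, define its *interface* and its *private part* at $U$ by
$$I_U(C)=\mathrm{Anc}(C\cap U)\cap\mathrm{Anc}(C\setminus U),\qquad P_U(C)=C\setminus\mathrm{Anc}(C\setminus U).$$
Let $\mathcal I(U)$ consist of the sets $\mathrm{Anc}(X)$, where $X$ is a possibly empty union of crossing sets of $U$.

The next two lemmas are proved in Appendix C.

**Lemma 2.1.** *For fixed $t$, given a digraph of treewidth or clique-width at most $t$, one can compute in polynomial time a layout of width at most a constant $w=w(t)$.*

Fix such a layout, and put $q=2^{w^2+2w}$.

**Lemma 2.2.** *Let $C$ be closed and $U\subseteq V$.*

- *(a) $P_U(C)\subseteq U$. The set $\mathrm{Anc}(C\cap U)$ is the disjoint union of $I_U(C)$ and $P_U(C)$. The set $C$ is the disjoint union of $I_U(C)$, $P_U(C)$ and $P_{V\setminus U}(C)$.*
- *(b) $I_U(C)=\mathrm{Anc}\big(\bigcup_{v\in C}\chi_U(v)\big)$, so $I_U(C)\in\mathcal I(U)$.*
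- *(c) If $U$ is a region, then $|\mathcal I(U)|\le q$.*
- *(d) If $U_1,\dots,U_d$ are pairwise disjoint, then $s\big(\bigcup_i I_{U_i}(C)\big)+\sum_i s(P_{U_i}(C))\le s(C)$.*

An *$m$-plan* for $U$ is a list of closed sets that cover $U$, each carrying an index in $\{1,\dots,m\}$, with at most two sets per index. The following lemma is proved in Section 3.

**Lemma 2.3.** *Fix $m$. Given $U\subseteq V$ and functions $s_1,\dots,s_m:V\to\mathbb Z_{\ge0}$, one can compute in polynomial time a family of $m$-plans for $U$ with the following property. For all closed sets $C_1,\dots,C_m$ covering $U$, the family contains two plans, possibly equal, such that for every $i$:*

- *every set of index $i$ in either plan has $s_i$-size at most $s_i(C_i)$;*
- *the numbers of sets of index $i$ in the two plans sum to at most three.*

Procedure $\mathrm{Small}(U,m)$ applies this lemma with all $s_i=s$. It returns a plan consisting of at most $\lfloor3m/2\rfloor$ configurations if the family contains one, and it fails otherwise. It never fails when $\mathrm{OPT}(U)\le m$, because the two plans then consist of configurations and have at most $3m$ sets in total.

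Assume that $1/\varepsilon$ is an integer and is at least $11$. We use the integer constants
$$D=\frac2{\varepsilon^3},\qquad \tau=\frac{D^2}{\varepsilon},\qquad \Lambda=\frac{4000\,qD^2}{\varepsilon^3},\qquad \Gamma_j=\Lambda^{j+1},\qquad m_j=\frac{6D\Gamma_j}{\varepsilon}\qquad(0\le j\le\tau).$$

**Algorithm 1.**

1. For $m=1,\dots,\Gamma_\tau$, run $\mathrm{Small}(V,m)$. At the first success, return its cover and stop.
2. Compute the partitions $\mathcal P_0,\dots,\mathcal P_\tau$ of Lemma 2.5.
3. For $j=0,\dots,\tau-1$, form the program $\mathrm{LP}_j$ of Section 2.3. If it is feasible, solve it and round the solution by Lemma 2.9.
4. Return the smallest cover found.

If Step 1 succeeds, it does so with $m\le\mathrm{OPT}$ and returns at most $\lfloor3\,\mathrm{OPT}/2\rfloor$ configurations. For the rest of this section we therefore assume that it does not succeed, which implies $\mathrm{OPT}>\Gamma_\tau$.

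### 2.1 The Partitions

Let $\mathcal P$ be a partition of $V$ into regions. The *fragment* of a configuration $C$ in a part $U$ is $C\cap U$. It has the following attributes:

- its *type* is $(U,I_U(C))$;
- its *size* is $s(P_U(C))$;
- its *room* is $k-s(I_U(C))$;
- its *weight* is its size divided by its room, or $0$ if its size is $0$.

The weight extends the reduced length of [10]. There are at most $q|\mathcal P|$ types. Put $\rho(C)=k-s\big(\bigcup_{U\in\mathcal P}I_U(C)\big)$.

**Lemma 2.4.**

- *(a) The fragments of a configuration $C$ have total size at most $\rho(C)$, and each has room at least $\rho(C)$. Their total weight is therefore at most $1$.*
- *(b) Any family of fragments of total weight $W$ can be covered by at most $2W+q|\mathcal P|$ feasible sets, each contained in one part.*

*Proof.* Part (a) follows from Lemma 2.2(d).

For (b), consider fragments of one type $(U,A)$ with total weight at most $1$. By Lemma 2.2(a), their ancestors lie in $A$ or in their private parts. The private parts have total size at most $k-s(A)$, so the union of the fragments is feasible.

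Start with one bundle per fragment. Merge two bundles of the same type whenever their combined weight is at most $1$. At the end, each type has at most one bundle of weight at most $1/2$, which gives the bound. ∎

**Lemma 2.5.** *One can compute in polynomial time partitions $\mathcal P_0,\dots,\mathcal P_\tau$ of $V$ into regions, each refining the next, such that $|\mathcal P_j|\le36\,\mathrm{OPT}/\Gamma_j$ and $\mathrm{OPT}(U)\le3\Gamma_j$ for all $U\in\mathcal P_j$.*

*Proof.* Let $M$ be a set of clusters with $V\in M$. Call a node *branching* if each of its two children contains a member of $M$ as a subset. There are fewer than $|M|$ branching nodes. Add their children to $M$ to obtain $\widehat M$. Let $\mathcal P(M)$ group the vertices according to the smallest member of $\widehat M$ that contains them. Then $|\mathcal P(M)|\le3|M|$, and enlarging $M$ refines $\mathcal P(M)$.

Every part is a region. To see this, fix $L\in\widehat M$ and consider the maximal members of $\widehat M$ properly contained in $L$. The lowest common ancestor of any two of them is branching, so by maximality they are its two children. Hence there are at most two of them, and their union is empty or a cluster.

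For each $j$, construct $M_j$ by scanning the layout bottom-up. At a node $L$, let $R_L$ be the set of vertices of $L$ that lie in no cluster chosen so far. Add $L$ to $M_j$ if $\mathrm{Small}(R_L,\Gamma_j)$ fails or $L=V$.

Each $R_L$ is a single vertex, or a union of at most two sets on which Small succeeded. Thus $\mathrm{OPT}(R_L)\le3\Gamma_j$. The sets $R_L$ with $L\in M_j$ partition $V$, and $\mathcal P(M_j)$ refines this partition. Moreover, $\mathrm{OPT}(R_L)>\Gamma_j$ for all $L\in M_j\setminus\{V\}$. Applying Lemma 2.4 to $\mathcal P(M_j)$ and an optimal cover gives
$$\Gamma_j(|M_j|-1)\le\sum_{L\in M_j}\mathrm{OPT}(R_L)\le2\,\mathrm{OPT}+3q|M_j|.$$
Since $6q\le\Gamma_j\le\mathrm{OPT}$, we get $|M_j|\le6\,\mathrm{OPT}/\Gamma_j$.

Let $\mathcal P_j=\mathcal P(M_j\cup\dots\cup M_\tau)$. This partition refines both $\mathcal P(M_j)$ and, for $j<\tau$, $\mathcal P_{j+1}$. It has at most $18\,\mathrm{OPT}\sum_{i\ge j}1/\Gamma_i\le36\,\mathrm{OPT}/\Gamma_j$ parts. ∎

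### 2.2 A Structured Cover

The two lemmas in this subsection are existence statements. The algorithm does not carry out their constructions.

**Lemma 2.6.** *There is a cover of $V$ by at most $(1+8\varepsilon)\mathrm{OPT}$ feasible sets, each meeting at most $D$ parts of $\mathcal P_0$.*

*Proof.* Take the fragments of an optimal cover with respect to $\mathcal P_0$. We set some of them aside and redistribute the rest.

From each configuration $C$, set aside the fragments of size $0$ and those of room greater than $\rho(C)/\varepsilon$. By Lemma 2.4(a), their total weight is at most $\varepsilon$. If $\rho(C)=0$, nothing of $C$ remains.

Each remaining fragment of weight greater than $1/D$ forms a *large chunk*. Within each type, greedily combine the other fragments into *small chunks* of weight in $(1/D,2/D]$. Set aside the remainder, which has weight at most $1/D\le1/2$ per type. The size and weight of a chunk are the sums over its fragments.

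Assign each chunk independently to a random configuration. It goes to $C$ with probability equal to the fraction of its size that came from $C$. In particular, a large chunk stays with its own configuration.

Fix $C$ with $\rho=\rho(C)>0$, and let $X$ be the total size assigned to it. Then $\mathbb E X\le\rho$. Every chunk that $C$ can receive has a type $(U,I_U(C))$ whose room lies in $[\rho,\rho/\varepsilon]$. Its size therefore exceeds $\rho/D$. If it is small, its size is at most $2\rho/(D\varepsilon)=\varepsilon^2\rho$. It follows that $\operatorname{Var}X\le\varepsilon^2\rho\cdot\mathbb E X\le\varepsilon^2\rho^2$, and so
$$\mathbb E\max(X-\rho,0)\le\mathbb E|X-\mathbb EX|\le\varepsilon\rho.$$

Set aside small chunks from $C$, one at a time, until the assigned size is at most $\rho$. This is possible because its large chunks have total size at most $\rho$. The removed size is at most $\max(X-\rho,0)+\varepsilon^2\rho$. All rooms are at least $\rho$, so the expected removed weight is at most $2\varepsilon$.

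At most $D$ chunks remain with $C$. Their union is feasible, because their interfaces lie in a set of size $k-\rho$ and their private parts have total size at most $\rho$.

For some outcome, the total weight set aside is at most $3\varepsilon\mathrm{OPT}+q|\mathcal P_0|/2$. Cover these fragments by Lemma 2.4(b). The total number of sets is at most $(1+6\varepsilon)\mathrm{OPT}+2q|\mathcal P_0|\le(1+8\varepsilon)\mathrm{OPT}$. ∎

For a given $j<\tau$, call the parts of $\mathcal P_j$ *cells* and the parts of $\mathcal P_{j+1}$ *blocks*.

**Lemma 2.7.** *For some $j<\tau$, there is a cover $\mathcal J$ of $V$ by at most $(1+11\varepsilon)\mathrm{OPT}$ feasible sets such that:*

- *(i) every set meets at most $D$ cells, and these cells lie in distinct blocks;*
- *(ii) every cell meets at most $m_j$ sets.*

*Proof.* Start with the cover of Lemma 2.6, which has at most $2\,\mathrm{OPT}$ sets. For each set, the number of parts of $\mathcal P_j$ that it meets is at most $D$ and is non-increasing in $j$. By averaging, there is a $j<\tau$ such that this number drops between $j$ and $j+1$ for at most $2D\,\mathrm{OPT}/\tau=2\varepsilon\mathrm{OPT}/D$ sets. Replace each of these sets by its nonempty intersections with the cells. This adds at most $2\varepsilon\mathrm{OPT}$ sets and establishes (i).

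There are still at most $2D\,\mathrm{OPT}$ incidences between sets and cells. Hence at most $2D\,\mathrm{OPT}/m_j=\varepsilon\mathrm{OPT}/(3\Gamma_j)$ cells violate (ii). Delete their vertices from all sets, and cover each such cell by at most $3\Gamma_j\le m_j$ feasible subsets of itself. This adds at most $\varepsilon\mathrm{OPT}$ sets and preserves (i). ∎

### 2.3 The Linear Program

Fix $j<\tau$. Let $U$ be a cell and $B$ its block. For every $m\le m_j$ and every $(A_1,\dots,A_m)\in\mathcal I(B)^m$, apply Lemma 2.3 to $U$, with $s_i$ equal to $0$ on $A_i$ and to $s$ elsewhere.

A set $C'$ of index $i$ in a resulting plan is a *piece*. Its *type* is $(B,A_i)$, its *interface* is $A_i$, and its *size* is $s(C'\setminus A_i)$. Discard every plan that has a piece with $s(A_i\cup C')>k$. Let $\Pi(U)$ collect the remaining plans. Pieces of different plans count as different objects, and $\pi(p)$ denotes the plan of the piece $p$.

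A *pattern* is a set of at most $D$ pieces whose total size, plus the size of the union of their interfaces, is at most $k$. The union of the pieces in a pattern is a configuration. There are polynomially many pieces and patterns, so the following program has polynomial size. Here $F$ ranges over patterns.

$$
(\mathrm{LP}_j)\qquad
\begin{aligned}
\min\ &\sum_F z_F\\
\text{s.t. }&\sum_{\pi\in\Pi(U)}y_\pi=1&&\text{for every cell }U,\\
&\sum_{F\ni p}z_F\ge y_{\pi(p)}&&\text{for every piece }p,\\
&y,z\ge0.
\end{aligned}
$$

**Lemma 2.8.** *For $j$ and $\mathcal J$ as in Lemma 2.7, $\mathrm{LP}_j$ has a solution of value at most $\frac32|\mathcal J|$.*

*Proof.* Let $U$ be a cell in a block $B$, and let $J_1,\dots,J_m\in\mathcal J$ be the sets that meet $U$. Put $A_i=I_B(\mathrm{Anc}(J_i))$ and $C_i=\mathrm{Anc}(J_i\cap U)$. By Lemma 2.2(a),
$$s(C_i\setminus A_i)\le s\big(P_B(\mathrm{Anc}(J_i))\big).\tag{1}$$
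Take the two plans that Lemma 2.3 provides for these $A_i$ and $C_i$. By (1), neither was discarded. Starting from $y=z=0$, add $1/2$ to the $y$-value of each.

Now fix $J\in\mathcal J$. In each cell that $J$ meets, the two plans have at most three occurrences of pieces with the index of $J$. Number these occurrences by distinct elements of $\{1,2,3\}$. For each number, collect the pieces with that number over all cells that $J$ meets. There are at most $D$ such cells, and they lie in distinct blocks. By (1) and Lemma 2.2(d), applied to $\mathrm{Anc}(J)$, each of the three collections is a pattern. Add $1/2$ to the $z$-value of each.

Every occurrence of a piece now receives coverage $1/2$, and the cost is at most $3/2$ per set $J$. ∎

**Lemma 2.9.** *A solution of $\mathrm{LP}_j$ of value $Z$ can be rounded in polynomial time to a cover of $V$ by configurations. If $Z\le3\,\mathrm{OPT}$, this cover has at most $Z+2\varepsilon\mathrm{OPT}$ configurations.*

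*Proof.* Let $g=3D(2m_j+1)/\varepsilon$. Call $y_{\pi(p)}\le1$ the *demand* of a piece $p$. The total demand is at most $DZ$.

For each type, sort its pieces by non-increasing size. Cut the list into consecutive groups, closing a group as soon as its demand reaches $g$. Every group $H$ has demand $d(H)<g+1$. Every group other than the last of its type has $d(H)\ge g$. The number $R$ of groups satisfies
$$R\le DZ/g+q|\mathcal P_{j+1}|.$$

*Selecting plans.* Compute a vertex $y'$ of the polytope
$$y'\ge0,\qquad\sum_{\pi\in\Pi(U)}y'_\pi=1\ \text{ for all cells }U,\qquad\sum_{p\in H}y'_{\pi(p)}=d(H)\ \text{ for all groups }H.$$
The polytope is nonempty because it contains $y$. The number of positive coordinates of $y'$ is at most $R$ plus the number of cells. Hence at most $R$ cells use more than one plan. Cover each of these cells by an arbitrary one of its plans, with at most $2m_j$ configurations.

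In every other cell, select the pieces of its unique positive plan. Since $d(H)<g+1$ and $g$ is an integer, each group has at most $g$ selected pieces.

*Selecting patterns.* Compute a basic optimal solution of
$$\min\sum_Fz'_F\quad\text{subject to}\quad z'\ge0,\qquad\sum_F|F\cap H|\,z'_F\ge d(H)\ \text{ for all groups }H.$$
It has value at most $Z$ and at most $R$ positive coordinates. Rounding up gives a multiset of at most $Z+R$ patterns. Regard each occurrence of a piece of $H$ in these patterns as a *slot* of $H$. Every group other than the last of its type has at least $g$ slots.

*Packing.* Give each selected piece in the first group of a type its own configuration. Put the selected pieces of every later group into distinct slots of the preceding group, and leave the unused slots empty. Each replacement keeps the interface and does not increase the size. Thus every pattern still yields a configuration.

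Suppose $Z\le3\,\mathrm{OPT}$. Using $2m_j+1\le g$, the number of configurations is at most
$$Z+(2m_j+1)R+gq|\mathcal P_{j+1}|\le Z+\varepsilon\mathrm{OPT}+2gq|\mathcal P_{j+1}|.$$
Since $g\le54D^2\Gamma_j/\varepsilon^2$, Lemma 2.5 bounds the last term by $3888\,qD^2\,\mathrm{OPT}/(\varepsilon^2\Lambda)\le\varepsilon\mathrm{OPT}$. ∎

**Proof of Theorem 1.1.** By Lemmas 2.7 and 2.8, some $\mathrm{LP}_j$ has optimum at most $\frac32(1+11\varepsilon)\mathrm{OPT}\le3\,\mathrm{OPT}$. By Lemma 2.9, Algorithm 1 returns at most $(3/2+19\varepsilon)\mathrm{OPT}$ configurations. All the constants depend only on $\varepsilon$ and $w$, so the running time is polynomial. Rescaling $\varepsilon$ gives the theorem. ∎

## 3 Covering with a Constant Number of Sets

This section proves Lemma 2.3. We first show that a rough description of a closed set is enough to split any set with that description into two sets that are small enough. We then show how to need each split in at most one of two solutions.

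### 3.1 Splitting a Closed Set

In this subsection, $s$ is any nonnegative integer size function. For a closed set $C$ and a cluster $L$, write
$$\mathrm{in}(L)=s(P_L(C)),\qquad\mathrm{out}(L)=s(P_{V\setminus L}(C)),\qquad\mu(L)=\min\{\mathrm{in}(L),\mathrm{out}(L)\}.$$
Let $\mathcal K$ consist of the sets $\mathrm{Anc}(\{v\})$ and of all unions of at most three members of $\bigcup_L\mathcal I(L)$, where $L$ ranges over clusters. This family has polynomial size, contains $\emptyset$, and does not depend on $C$.

**Lemma 3.1.** *For every closed set $C$, there are a cluster $L$ and a set $K\in\mathcal K$ such that $I_L(C)\subseteq K\subseteq C$ and $s(C\setminus K)\le3\mu(L)$.*

*Proof.* Since $\mathrm{out}(V)=0$, there is a minimal cluster $L_0$ with $\mathrm{in}(L_0)\ge\mathrm{out}(L_0)$.

If $L_0$ is a leaf, take $L=L_0$ and $K=\mathrm{Anc}(C\cap L_0)$. Then $s(C\setminus K)=\mathrm{out}(L_0)=\mu(L_0)$.

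Otherwise, let $L_1,L_2$ be its children, and take $K=I_{L_0}(C)\cup I_{L_1}(C)\cup I_{L_2}(C)$. By Lemma 2.2(a) and the minimality of $L_0$,
$$s(C\setminus K)\le\mathrm{out}(L_0)+\mathrm{in}(L_1)+\mathrm{in}(L_2)=\mu(L_0)+\mu(L_1)+\mu(L_2).$$
Let $L$ be the one of these three clusters with the largest value of $\mu$. ∎

A *signature* is a tuple $(L,I,K,\theta,\alpha,\alpha')$, where:

- $L$ is a cluster, $I\in\mathcal I(L)$ and $K\in\mathcal K$;
- $\theta=2^e/n$ for an integer $0\le e\le\log_2(s(V)+1)$;
- $\alpha,\alpha'\in\{0,\dots,7n\}$.

There are polynomially many signatures. A signature defines rounded sizes by $\hat s(v)=0$ for $v\in K$ and $\hat s(v)=\lceil s(v)/\theta\rceil$ otherwise. It *forbids* the vertices $v$ with $\chi_L(v)\not\subseteq I$.

A closed set $C'$ *matches* the signature if it contains no forbidden vertex, $\hat s(C'\cap L)=\alpha$, and $\hat s(C'\setminus L)=\alpha'$. Its *halves* are then $I\cup(C'\cap L)$ and $I\cup(C'\setminus L)$. The halves cover $C'$. They are closed, because $I$ and $C'$ are closed and $C'$ has no forbidden vertex.

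**Lemma 3.2.** *Every closed set $C$ matches a signature with the following property: both halves of every closed set that matches it have size at most $s(C)$.*

*Proof.* Take $L$ and $K$ from Lemma 3.1, and put $I=I_L(C)$ and $\mu=\mu(L)$. By Lemma 2.2(b), $C$ has no forbidden vertex. Once $\theta$ is chosen, we set $\alpha=\hat s(C\cap L)$ and $\alpha'=\hat s(C\setminus L)$.

If $\mu=0$, choose any $\theta$. Then $\alpha=\alpha'=0$. A matching set has no vertex of positive size outside $K$, so its halves have size at most $s(K)\le s(C)$.

If $\mu>0$, choose $\theta$ with $\mu/2<n\theta\le\mu$. Then $\hat s(C)\le3\mu/\theta+n\le7n$, so the signature is valid. For any matching set $C'$,
$$
\begin{aligned}
s\big(I\cup(C'\cap L)\big)&\le s\big(I\cup(K\cap L)\big)+\theta\alpha\\
&\le s\big(I\cup(C\cap L)\big)+n\theta\\
&=s(C)-\mathrm{out}(L)+n\theta\ \le\ s(C).
\end{aligned}
$$
The second inequality uses $I\subseteq K\subseteq C$, and the equality uses Lemma 2.2(a). The same calculation applies to the other half, with $\mathrm{in}(L)$ in place of $\mathrm{out}(L)$. ∎

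### 3.2 Covering the Load Vectors by Boxes

For $p,p'\in\mathbb R^m$, let $\mathrm{box}(p,p')$ be the set of all $x$ such that $x_r$ lies weakly between $p_r$ and $p'_r$ in every coordinate $r$. We use the following theorem.

**Theorem 3.3 (Bárány and Lehel [3]).** *For every $m$ there is a constant $c(m)$ such that every finite set $P\subset\mathbb R^m$ has a subset $P'$ with $|P'|\le c(m)$ and $P\subseteq\bigcup_{p,p'\in P'}\mathrm{box}(p,p')$.*

If $m$ is fixed and $P$ is listed explicitly, exhaustive search finds $P'$ in polynomial time. Our sets can be exponentially large, and they are given by a dynamic program.

A *sum system* is a sequence of sets $S_1,\dots,S_T\subset\mathbb Z^m$ with *lengths* $n_t\in\{1,\dots,n\}$. Each $S_t$ is either listed explicitly, or specified as a union of Minkowski sums $S_{t'}+S_{t''}$ with $t',t''<t$ and $n_{t'}+n_{t''}\le n_t$. A *derivation* of a vector records how it arises from listed vectors under these rules.

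**Lemma 3.4.** *Fix $m$. In time polynomial in $n$ and in the description of a sum system, one can compute a set $Q\subseteq S_T$, with derivations, such that every $x\in S_T$ lies in $\mathrm{box}(x^+,x^-)$ for some $x^+,x^-\in Q$.*

*Proof.* We approximate each $S_t$ by polynomially many vectors. With each vector we store pairs of opposite perturbations that can be realized within $S_t$ and that dominate the approximation error.

Put $\delta=1/(10mn)$ and $h=m^3$. Every vector in the system is a sum of at most $n$ listed vectors. Hence all coordinates have absolute value below $2^{\beta-1}$, for some polynomially bounded $\beta$. For an integer $z\ne0$, let $\langle z\rangle=\operatorname{sign}(z)2^{\lfloor\log_2|z|\rfloor}$, and let $\langle0\rangle=0$. We apply this rounding to vectors coordinatewise.

A *ladder* $F$ consists of vectors $F(\ell,+)$ and $F(\ell,-)$ for the *levels* $\ell=1,\dots,h$, with coordinates in $\{0,\pm1,\pm2,\pm4,\dots,\pm2^\beta\}$. Let $\mathrm{lo}_r(F,\ell)$ and $\mathrm{hi}_r(F,\ell)$ be the smaller and the larger of $|F(\ell,+)_r|$ and $|F(\ell,-)_r|$. In every coordinate $r$, we require
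$$F(\ell,+)_r\,F(\ell,-)_r\le0\quad(\ell\le h),\qquad\mathrm{hi}_r(F,\ell+1)\le2\delta\,\mathrm{lo}_r(F,\ell)\quad(\ell<h).\tag{2}$$
The *radius* of $F$ in coordinate $r$ is $\mathrm{rad}_r(F)=\mathrm{lo}_r(F,h)$. There are polynomially many ladders.

**Claim 3.5.** *Let $P\subseteq S_t$ be listed explicitly. In polynomial time one can partition $P$ into $(\beta/\delta)^{O_m(1)}$ classes and find, for each class, a member $a$ and points $p_\ell^\pm\in P$ such that $F(\ell,\pm)=\langle p^\pm_\ell-a\rangle$ is a ladder and every $b$ in the class satisfies $|b_r-a_r|\le2\delta\,\mathrm{rad}_r(F)$ for all $r$.*

*Proof of the claim.* By Theorem 3.3, assign each point of $P$ to one of constantly many boxes $\mathrm{box}(p^+,p^-)$ that contains it, where $p^\pm\in P$. Subdivide the points $b$ assigned to a box according to the $2m$ values $\lfloor\log_{1+\delta}|b_r-p^\pm_r|\rfloor$, treating distance $0$ as a separate value. This gives $O_m((\beta/\delta)^{2m})$ parts. Any two points $a,b$ in one part satisfy
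$$|b_r-a_r|\le\delta\min\{|p^+_r-a_r|,\ |p^-_r-a_r|\}\quad\text{for all }r.\tag{3}$$

Repeat this inside each part, to total depth $h$. For a final class, choose any member $a$, and let $p^\pm_\ell$ be the corners used for it at depth $\ell$. The first condition of (2) holds because $a\in\mathrm{box}(p_\ell^+,p_\ell^-)$. The points $p^\pm_{\ell+1}$ lie in the same depth-$\ell$ part as $a$, so (3) gives the second condition. At depth $h$, (3) gives the bound on $|b_r-a_r|$. ∎

An *entry* for $S_t$ consists of a *center* $a\in S_t$, a sequence of ladders $F_1,\dots,F_u$, and a table. The table has one row for each choice $c=(c_1,\dots,c_u)$, where each $c_i$ is either null or a pair $(\ell,\pm)$. This row stores, with a derivation, a vector $a^c\in S_t$ of the form
$$a^c=a+\sum_{i:\ c_i\text{ not null}}f_i,\qquad\langle f_i\rangle=F_i(c_i).\tag{4}$$
The integer vectors $f_i$ may depend on $c$. The radius $\mathrm{rad}_r$ of the entry is $\max_i\mathrm{rad}_r(F_i)$, or $0$ if $u=0$.

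**Claim 3.6.** *One can compute in polynomial time, for every $t$, a list of entries for $S_t$ with at most $m$ ladders each, such that for every $x\in S_t$ some entry satisfies*
$$|x_r-a_r|\le2\delta(n_t-1)\,\mathrm{rad}_r\quad\text{for all }r.\tag{5}$$

*Proof of the claim.* If $S_t$ is explicit, make each of its vectors an entry without ladders.

Otherwise, take every term $S_{t'}+S_{t''}$ and every pair of entries for its two summands. Form a *temporary entry* by adding the centers, concatenating the ladder sequences, and adding the corresponding table vectors. It has at most $2m$ ladders and satisfies (4). By induction, for every $x\in S_t$ there is a temporary entry, with center $b$ and radius $\mathrm{rad}'$, such that
$$|x_r-b_r|\le2\delta(n_t-2)\,\mathrm{rad}'_r\quad\text{for all }r.\tag{6}$$

Group the temporary entries by their ladder sequence. Within each group, keep one entry per center and apply Claim 3.5 to the set of centers.

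For each resulting class, create an entry with center $a$. Its ladders are those of the group, followed by the new ladder $F$. For the choice $(c,\text{null})$, store $a^c$. For the choice $(c,(\ell,\pm))$, store the vector $(p_\ell^\pm)^c$ from the temporary entry centered at $p_\ell^\pm$. That entry has the same ladder sequence, and $p^\pm_\ell=a+(p^\pm_\ell-a)$, so (4) holds.

The new radius is $\max\{\mathrm{rad}'_r,\mathrm{rad}_r(F)\}$. Thus (6) and Claim 3.5 give (5).

Finally, keep for each coordinate one ladder that attains the radius. Delete the other ladders, restricting the table to the choices that are null on them. At most $m$ ladders remain, and the radius is unchanged.

The number of new entries is at most the number of sequences of at most $2m$ ladders, times $(\beta/\delta)^{O_m(1)}$. This bound is polynomial and does not depend on the sizes of the earlier lists. Each table has constantly many rows. ∎

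Let $Q$ consist of all table vectors of the entries for $S_T$. Fix $x\in S_T$ and an entry that satisfies (5). If the entry has no ladders, then $x=a\in Q$. Otherwise, we choose one level of each ladder so that a single ladder dominates in each coordinate.

Whenever $\mathrm{hi}_r(F_i,\ell)>0$, define the interval
$$W_{i,r,\ell}=[\,\mathrm{lo}_r(F_i,\ell),\ 4m\,\mathrm{hi}_r(F_i,\ell)\,].$$
For fixed $i$ and $r$, these intervals are pairwise disjoint, by (2) and $8m\delta<1$. Two families of at most $h$ disjoint intervals have at most $2h$ intersecting pairs, since in each such pair one interval contains the left endpoint of the other.

Choose levels $\ell_1,\dots,\ell_u$ independently and uniformly. The probability that the chosen intervals of two ladders intersect in some coordinate is at most $m\binom m2\cdot2/h<1$. Fix levels for which this does not happen. Let $x^+$ be the table vector for $((\ell_i,+))_i$, and let $x^-$ be the table vector for $((\ell_i,-))_i$.

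Fix a coordinate $r$. Let $i$ maximize $\mathrm{hi}_r(F_i,\ell_i)$, and put $\lambda=\mathrm{lo}_r(F_i,\ell_i)$. For $i'\ne i$, either $\mathrm{hi}_r(F_{i'},\ell_{i'})=0$, or the chosen interval of $i'$ lies to the left of that of $i$. In both cases $\mathrm{hi}_r(F_{i'},\ell_{i'})\le\lambda/(4m)$. This has two consequences:

- The terms of (4) other than $f_i$ contribute at most $\lambda/2$ in absolute value to coordinate $r$.
- By (2), $\mathrm{rad}_r\le\lambda$. Hence (5) gives $|x_r-a_r|\le\lambda/2$.

By (2), coordinate $r$ of $f_i$ is at least $\lambda$ for one of $x^+,x^-$ and at most $-\lambda$ for the other. Therefore $x_r$ lies between $x_r^+$ and $x_r^-$. ∎

### 3.3 Computing the Plans

**Proof of Lemma 2.3.** Enumerate all $m$-tuples of signatures, where the $i$-th signature is taken with respect to $s_i$. Fix one tuple. Call $(C'_1,\dots,C'_m)$ *admissible* if its sets are closed, cover $U$, and match their respective signatures. We describe the load vectors $(s_i(C'_i))_i$ of the admissible tuples by a sum system.

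A *state* at a cluster $L$ is a tuple $(X,Y,\gamma,\gamma')$. Here $X$ is a union of crossing sets $\chi_L(v)$ with $v\notin L$, $Y$ is a union of crossing sets $\chi_L(v)$ with $v\in L$, and $\gamma,\gamma'\in\{0,\dots,7n\}$. A set $Z\subseteq L$ *has this state for index $i$* if:

- $X\cup(N(Z)\cap L)\subseteq Z$ and $N(Z)\setminus L=Y$;
- $Z$ contains no vertex forbidden by signature $i$;
- the rounded sizes of $Z$ inside and outside the cluster of signature $i$ are $\gamma$ and $\gamma'$.

For every cluster $L$ and every $m$-tuple of states, form the set of vectors $(s_i(Z_i))_i$, where the sets $Z_i$ have these states and cover $U\cap L$. Give this set length $|L|$. There are polynomially many such sets, and those at the leaves can be listed explicitly.

Suppose that $L$ has children $L_1,L_2$. A set $Z$ has state $(X,Y,\gamma,\gamma')$ exactly when the sets $Z\cap L_b$, for $b=1,2$, have states $(X_b,Y_b,\gamma_b,\gamma'_b)$ such that
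$$X_b=(X\cup Y_{3-b})\cap L_b,\qquad Y=(Y_1\cup Y_2)\setminus L,\qquad\gamma=\gamma_1+\gamma_2,\qquad\gamma'=\gamma'_1+\gamma'_2.$$
Note that $(X\cup Y_{3-b})\cap L_b$ is a union of crossing sets of vertices outside $L_b$, as a state requires. Thus each set of vectors at $L$ is a union of Minkowski sums of sets at its children. At the root, the states $(\emptyset,\emptyset,\alpha_i,\alpha'_i)$ give exactly the admissible tuples.

Apply Lemma 3.4 to this system. The derivation of each vector in $Q$ gives an admissible tuple. For each such tuple and each subset of the indices, output the plan in which the sets with those indices are replaced by their halves. The total running time is polynomial.

Now let $C_1,\dots,C_m$ be closed sets that cover $U$. Consider the signatures that Lemma 3.2 gives for them. The vector $x=(s_i(C_i))_i$ lies in $\mathrm{box}(x^+,x^-)$ for the load vectors $x^+,x^-$ of two computed admissible tuples. In each of these tuples, split exactly those sets whose load exceeds the corresponding $x_i$. Both resulting plans are in the family. By Lemma 3.2, all their sets of index $i$ have $s_i$-size at most $x_i$. Since $\min\{x_i^+,x_i^-\}\le x_i$, index $i$ is split in at most one of the two plans. ∎

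## 4 Open problems

Can the $\varepsilon$ in Theorem 1.1 be removed? We achieve ratio exactly $3/2$ only when OPT is bounded. It would also be useful to have a running time whose exponent is independent of $\varepsilon$ and of the width.

Another direction is CPO on planar acyclic digraphs. Their cuts can have unboundedly many interfaces, so our merging argument in Lemma 2.4 no longer gives a useful bound.

## A A Pseudo-Polynomial Approximation Scheme

**Proof of Theorem 1.3.** Run the dynamic program of Section 3.3 without signatures or counters. In every call made by Algorithm 1, all vertex sizes are at most $k$. Each set of load vectors therefore has at most $(nk+1)^m$ elements, and it can be listed with derivations.

This gives a stronger form of Lemma 2.3 in time polynomial in $n$ and $k$. For any closed sets $C_1,\dots,C_m$ covering $U$, a single plan has one set of each index $i$, and that set has $s_i$-size $s_i(C_i)$.

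Use these plans in Algorithm 1. In the proof of Lemma 2.8, assign value $1$ to the single plan of each cell and to the single pattern of each $J\in\mathcal J$. The resulting solution has value at most $|\mathcal J|\le(1+11\varepsilon)\mathrm{OPT}$. Lemma 2.9 then yields at most $(1+13\varepsilon)\mathrm{OPT}$ configurations.

The plans now have only $m$ sets, so Step 1 returns an optimal cover whenever it succeeds. Rescaling $\varepsilon$ completes the proof. ∎

## B Hardness Results

**Proof of Theorem 1.2.** For the algorithm, return the cover from the first successful call among $\mathrm{Small}(V,1),\dots,\mathrm{Small}(V,m)$.

For the lower bound, we use the two-level construction of [9]. Take an instance of the NP-hard Partition problem [8] with total $2b$ and all numbers at most $b$. Set $k=3b$. Create a root of size $0$ with $\lceil m/2\rceil$ children of size $2b$. Below each of $\lfloor m/2\rfloor$ of these children, attach a copy of the Partition numbers as leaves.

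No configuration contains two children of the root. Each copy needs two configurations if the Partition instance has a solution, and at least three otherwise. If $m$ is odd, the remaining child needs one more. Hence $\mathrm{OPT}=m$ in the first case and $\mathrm{OPT}\ge\lfloor3m/2\rfloor$ in the second. ∎

**Observation B.1.** *Unless P = NP, CPO on general acyclic digraphs has no polynomial-time constant-factor approximation.*

*Proof.* Take a Hitting Set instance with nonempty sets $S_1,\dots,S_p\subseteq X$, where $|X|\ge2$. Make each element of $X$ a source of size $1$. For each $i$, add a sink of size $0$ whose in-neighbors are $X\setminus S_i$. Set $k=|X|-1$.

Every configuration omits some $x\in X$, and it can then contain only sinks whose sets contain $x$. Conversely, $X\setminus\{x\}$ together with all those sinks is a configuration. Two such configurations for distinct elements cover $X$. Thus OPT is the maximum of $2$ and the size of a smallest hitting set. The latter is NP-hard to approximate within any constant factor [7]. ∎

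## C Missing proofs

**Proof of Lemma 2.1.** Suppose the treewidth is at most $t$. Compute a tree decomposition of that width [6] and root it. For each vertex $v$, attach a new leaf with bag $\{v\}$ to a node whose bag contains $v$. Make the tree binary by duplicating bags. Deleting the subtrees without new leaves and suppressing the nodes with one child gives a layout.

Let $L$ be a cluster, and let $X$ be the bag of its node. Every vertex of $L$ occurs in a bag in the subtree of this node, and every other vertex occurs in a bag outside it. By the connectivity property of tree decompositions, each edge between $L$ and $V\setminus L$ has an endpoint in $X$. Hence $\chi_L(v)\subseteq X$ for all $v\notin X$, and the width is at most $2^{t+1}+t+1$.

Now suppose the clique-width is at most $t$. Kanté and Rao [12] show that the bi-rank-width is then at most some $t'=t'(t)$, and that a corresponding decomposition can be found in polynomial time. This is a subcubic tree with leaf set $V$ such that, for each cut given by a tree edge, the adjacency matrices across the cut in both directions have rank at most $t'$ over $\mathrm{GF}(2)$. Each such matrix has at most $2^{t'}$ distinct columns. Rooting the tree at a subdivided edge therefore gives a layout of width at most $2^{t'+1}$. ∎

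**Proof of Lemma 2.2.** (a) Since $C$ is closed, $C=\mathrm{Anc}(C\cap U)\cup\mathrm{Anc}(C\setminus U)$. The sets $I_U(C)$, $P_U(C)$ and $P_{V\setminus U}(C)$ are the intersection and the two differences of these two sets. Also $C\setminus U\subseteq\mathrm{Anc}(C\setminus U)$, so $P_U(C)\subseteq U$.

(b) Let $v\in C$ and $u\in\chi_U(v)$. Then $u$ and $v$ are vertices of $C$ on opposite sides of the cut, and $u$ is an ancestor of both. Thus $u\in I_U(C)$. Since $I_U(C)$ is closed, this proves one inclusion.

Conversely, every $x\in I_U(C)$ has a directed path to a vertex of $C$ on the other side of the cut. This path lies in $C$ and uses a crossing edge $(u,v)$. Then $u\in\chi_U(v)$ and $x\in\mathrm{Anc}(\{u\})$.

(c) A cluster has at most $w$ crossing sets. For $U=L\setminus L'$, the set $\chi_U(v)$ equals:

- $\chi_L(v)\cup\chi_{L'}(v)$ if $v\in U$;
- $\chi_L(v)\cap U$ if $v\notin L$;
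- $\chi_{L'}(v)\cap U$ if $v\in L'$.

So a region has at most $w^2+2w$ crossing sets, and these have at most $q$ unions.

(d) The private parts are pairwise disjoint by (a). The set $P_{U_i}(C)$ is disjoint from $\mathrm{Anc}(C\setminus U_i)$. That set contains $I_{U_i}(C)$. For $j\ne i$, it also contains $\mathrm{Anc}(C\cap U_j)\supseteq I_{U_j}(C)$. Hence the private parts and the union of the interfaces are pairwise disjoint subsets of $C$. ∎
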